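\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\!\langle #2\rvert}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
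\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{One-Pass Shadow Tomography Needs $\sqrt m$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{One-Pass Shadow Tomography}, a learner holds $n$ copies of an unknown $d$-dimensional state $\rho$, reads observables $A^{(1)},\ldots,A^{(m)}$ once each, and must estimate every $\Tr(A^{(t)}\rho)$ to within $\pm\eps$. The observables are fixed in advance, but there is no room to store them. Classically this restriction is free, and $\calO(\log(m)/\eps^2)$ samples suffice. Of the two quantum protocols of Chen, O'Donnell, Pelecanos, and Wright~\cite{COPW26}, the one that is logarithmic in $m$ stores a $d\times d$ matrix, and the one that stores only its copies uses $\calO(\sqrt m/\eps^2)$ of them. We show that the square root is unavoidable. A learner with at most $d/\poly(m/\eps)$ qubits of memory needs
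\[
  n=\Omega\bigl(\sqrt m/\eps\bigr)
\]
copies, even with arbitrary joint measurements and unlimited time. The same bound holds for the number of qubits in \emph{any} encoding of a pure state, even one prepared from its full description. As a consequence, recording one expectation value at each of the $m$ steps of an unknown high-dimensional quantum process takes $\Theta(\sqrt m)$ parallel runs at constant accuracy, against $\calO(\log m)$ for a classical process.

The proof runs the energy method of~\cite{COPW26} in reverse. We define an energy that no channel can decrease, and show that learning from an observable and then forgetting it must increase this energy.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks whether a protocol for \emph{Shadow Tomography}~\cite{Aar20} has to remember the observables it has seen.

\begin{definition}[One-Pass Shadow Tomography]
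A \emph{one-pass protocol with memory $S\ge1$} has a register $\calM$ of $S$ qubits, initialized by applying a fixed channel to $n$ copies of an unknown $d$-dimensional state $\rho$. Observables $0\preceq A^{(1)},\ldots,A^{(m)}\preceq\Id$ are fixed in advance. In round $t$ the protocol sees the full description of $A^{(t)}$ and applies to $\calM$ a channel that depends arbitrarily on $t$ and $A^{(t)}$. After round $m$ it is given one index $t$, measures $\calM$, and outputs $\widehat\mu^{(t)}$. It is \emph{$\eps$-accurate} if for every input and every $t$,
\[
  \Pr\bigl[\,|\widehat\mu^{(t)}-\Tr(A^{(t)}\rho)|\le\eps\,\bigr]\ge 2/3\,.
\]
\end{definition}

\noindent Time and workspace within a round are unlimited. Only what is carried between rounds is counted, classical bits included. An online protocol fits this model once it records its rounded answers, which takes $\calO(m\log(1/\eps))$ more bits.

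When $\rho$ and the observables are diagonal, the problem is easy: keep $\calO(\log(m)/\eps^2)$ samples and record each empirical mean. In the quantum case, Chen, O'Donnell, Pelecanos, and Wright~\cite{COPW26} give two online protocols, which use
\begin{equation}\label{eq:known}
  n=\calO\Bigl(\frac{\sqrt{\log d}\,\log(m+\log(d)/\eps^2)}{\eps^3}\Bigr)
  \qquad\text{and}\qquad
  n=\calO\Bigl(\frac{\sqrt m}{\eps^2}\Bigr)
\end{equation}
copies. The two differ greatly in memory. The first accumulates past observables in a $d\times d$ matrix, whose size is exponential in the number of qubits of $\rho$. The second keeps its copies and nothing else.

Can one protocol have the advantages of both? The known $\sqrt m$ lower bounds do not say. They are classical, and they rely on an adversary who adapts to the answers. For observables fixed in advance and available throughout, $\calO(\log^2(m)/\eps^2)$ copies suffice in every dimension~\cite{JHL26,GPSTW26}, so there non-commutativity costs at most a factor of $\log m$. We show that in one pass it costs exponentially more.

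\begin{theorem}\label{thm:copies}
There is an absolute constant $C$ such that the following holds for $0<\eps\le1/100$ and $S\le d/(m/\eps)^C$. Every one-pass protocol with memory $S$ that is $\eps$-accurate on pure states uses
\[
  n\ge\frac{\sqrt m}{120\,\eps}
\]
copies.
\end{theorem}

\begin{theorem}\label{thm:encoding}
Under the same conditions, suppose that the copies of the pure state $\psi$ are replaced by a $q$-qubit state $\sigma(\psi)$, where $\sigma$ is an arbitrary function. Then
\[
  q\ge\frac{\sqrt m}{120\,\eps}\,.
\]
\end{theorem}

\noindent For constant $\eps$, the second protocol in Eq.~\eqref{eq:known} therefore uses the optimal number of copies up to a constant, and no other encoding improves on copies by more than a factor $\calO(\log d)$. For instance, if $d$ is a large enough polynomial in $m$, then with $d^{0.99}$ qubits of memory the copy complexity is $\Theta(\sqrt m)$, while with room for a $d\times d$ matrix it is $\calO(\log^{3/2}m)$. In Appendix~\ref{app:monitor} we deduce a bound with no restriction on memory: following $m$ steps of a black-box quantum process takes $\Theta(\sqrt m)$ copies of its initial state.

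Our bounds leave a factor of $1/\eps$ between Theorem~\ref{thm:copies} and Eq.~\eqref{eq:known}. They do not cover several passes, or memory between $d/\poly(m/\eps)$ and $d^2$. The constant $C$ is large and has not been optimized.

\subsection{Related work}

\paragraph{Adaptive Data Analysis.}
For adaptive classical queries over a domain of size exponential in $m$, fingerprinting codes give a lower bound of order $\sqrt m/\eps$~\cite{HU14,SU15}. This was recently matched up to logarithms and an additive $1/\eps^2$~\cite{GLL26}. Versions of the attack for bounded space appear in~\cite{KMNS21,DSWZ23}. Adaptivity is essential to all of these lower bounds. We take two ideas from this literature: encrypting the value of a query separately for each member of the population~\cite{HU14,KMNS21}, and the fingerprinting lemma with a clipped score~\cite{BUV14,NSSSU18}.

\paragraph{Shadow Tomography.}
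Sinha~\cite{Sin25} obtained a dimension-free rate of $\calO(\sqrt m\log(m)/\eps^2)$ by weak measurements, before~\cite{COPW26}. The polylogarithmic offline protocols of~\cite{JHL26,GPSTW26} build their measurement from the whole list, and the polynomial-time protocol of Li~\cite{Li26} returns to each observable many times. Earlier memory lower bounds, beginning with~\cite{CCHL21}, limit how much quantum information is carried from one \emph{copy} to the next and leave the observables available. Here the roles are exchanged: all copies can be measured jointly, and it is the observables that go by.

\paragraph{Quantum states that wear out.}
The closest work is that of Gilboa, Jain, and McClean~\cite{GJM24}. They show that for some search and sampling problems, the number of qubits needed to answer $m$ queries about one input grows polynomially in $m$. They also study estimation by receivers who communicate with one another only classically. Voronova~\cite{Vor26} proves a nearly tight linear bound for $m$ Hidden Matching requests in a stream. For estimation by a single unrestricted receiver, Shadow Tomography rules out any such bound. Theorem~\ref{thm:encoding} shows that wear returns, with a quadratic law, once that receiver cannot store its queries. A quadratic lifetime also appears in the degradation of quantum reference frames~\cite{BRST06}, where it is computed for particular measurements. Our bounds apply to all protocols.

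\section{Technical overview}

This section outlines the proof. The formal argument is in Sections~\ref{sec:energy}--\ref{sec:main}.

\subsection{Basic terminology}

We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_1$ for the trace norm. States need not be normalized. Operators and channels act as the identity on the registers they do not mention. A \emph{dilation} of a channel is a Stinespring isometry for it. A \emph{reflection} is a real symmetric orthogonal matrix of trace zero, and a \emph{frame} is an orthonormal list of real vectors. Information is measured in nats, all maps and choices are measurable, and $\calO(\cdot)$ hides only absolute constants.

\subsection{Keys and traps}

The hard state is a uniform superposition of $N$ random unit vectors $z_1,\ldots,z_N$, called \emph{keys}, which lie in orthogonal blocks. On the block of a key $z$, each observable is given by a fresh random reflection $R$ of one of three \emph{types}:
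\[
  Rz=z\quad(\text{type }+1),\qquad Rz=-z\quad(\text{type }-1),\qquad Rz\perp z\quad(\text{type }0).
\]
The first two form an instance of the Vector in Subspace problem~\cite{Raz99}. They encrypt a bit, which a holder of the state $z$ reads without damage by measuring $R$. The third is a \emph{trap}, in the spirit of conjugate coding~\cite{Wie83}. Measuring it moves amplitude to the random vector $Rz$, and once $R$ is forgotten there is no way to move it back. The expectation value to be estimated is determined by the average of the $N$ types.

The memory bound is used only in Lemma~\ref{lem:invisible}. That lemma says that a protocol cannot notice whether the reflections have been adapted to extra random vectors of which it holds no trace.

\subsection{Charging argument}

In~\cite{COPW26}, the energy of a copy is $\norm{(\Id-P)\xi}^2$, where $\xi$ is the current purified state and $P$ projects onto the purification of the original state. This quantity cannot prove a lower bound, because a protocol can raise and lower it at will by re-encoding its copies. We replace $P$ by the best operator $T$ that, like the projector onto a maximally entangled state, has a small partial trace over the purifying register. The resulting energy never decreases, and its increase is at least the squared disturbance of $T$ (Lemma~\ref{lem:disturb}).

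Call the effect of one encrypted bit on the corresponding answer its \emph{signal}. A trap vector is a superposition of a $+1$ and a $-1$ eigenvector, so a protocol that treats the two differently should disturb it. Lemma~\ref{lem:perstep} makes this precise. If the key is present in the memory with weight $\nu$, and a trap in round $t$ would raise the energy by $\ell_t$, then the signal in round $t$ is at most about $\sqrt{\nu\ell_t}$. The energy never exceeds $\nu$ and half of the rounds are traps. So the average signal is $\calO(\nu/\sqrt m)$.

\subsection{From one key to many}

In $n$ copies of the hard state, each key is present with weight about $n/N$. The signals of all the keys therefore add up to $\calO(n/\sqrt m)$ in an average round. A fingerprinting argument shows that accurate answers need a total signal of $\Omega(1/\eps)$, which gives Theorem~\ref{thm:copies}. For a general encoding, $n$ is replaced by the total influence of a purification. After Gaussian smoothing this is at most the number of qubits, which gives Theorem~\ref{thm:encoding}.

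\section{Energy relative to the best test}\label{sec:energy}

Let $\calR$ be a reference register of dimension $k\ge2$, and put $\gamma\triangleq k^{-1/6}$.

\begin{definition}[Energy]
A \emph{test} is an operator $T$ on $\calR\otimes\calM$ with $\norm{\Id-T}\le1$. The \emph{energy} of a state $\omega$ on $\calR\otimes\calM$ with purification $\xi$ is
\[
  \energy[\omega]\triangleq\min_{\text{tests }T}\ \norm{(\Id-T)\xi}^2+\pen(T)\,,
  \qquad
  \pen(T)\triangleq\gamma^{-2}\norm{\Tr_\calR(T+T^\dagger)}\cdot\Tr(\omega)\,.
\]
A minimizer is called an \emph{optimal test}. For $\omega=0$ we take $T=0$.
\end{definition}

\noindent Tests form a compact convex set. Every test satisfies $\norm T\le2$ and $T^\dagger T\preceq T+T^\dagger$. Part (b) of the next lemma says that what an optimal test misses is only weakly entangled with $\calR$.

\begin{lemma}\label{lem:optimal}
Let $T$ be an optimal test for $\omega$.
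\begin{enumerate}
\item[(a)] We have $0\le\energy[\omega]\le\Tr(\omega)$. For each unit vector $v\in\calR$, the operator $\langle v|T|v\rangle$ on $\calM$ has norm at most $\gamma$.
\item[(b)] If $\norm X\le1$ and $\Tr_\calR(X^\dagger X)\preceq\Id/k$, then $\norm{X(\Id-T)\xi}^2\le4\gamma^2\Tr(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zero test shows $\energy[\omega]\le\Tr(\omega)$. Hence $\Tr_\calR(T^\dagger T)\preceq\Tr_\calR(T+T^\dagger)\preceq\gamma^2\Id$, which gives (a).

For (b), let $Q=X^\dagger X$ and define a test $T_1$ by $\Id-T_1=(\Id-Q)(\Id-T)$. Since $(\Id-Q)^2\preceq\Id-Q$, passing from $T$ to $T_1$ lowers the first term of the objective by at least $\norm{X(\Id-T)\xi}^2$. It changes $T+T^\dagger$ by $2Q-QT-T^\dagger Q$, and
\[
  \pm(QT+T^\dagger Q)\preceq\gamma^{-2}Q^2+\gamma^2T^\dagger T\,.
\]
As $Q^2\preceq Q$ and $1/k=\gamma^6$, the partial trace of the change has norm at most $2\gamma^6+2\gamma^4\le4\gamma^4$. So the penalty grows by at most $4\gamma^2\Tr(\omega)$, and (b) follows from optimality.
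\end{proof}

\noindent The remainder term in the next lemma has the form of Ozawa's disturbance~\cite{Oza03}.

\begin{lemma}\label{lem:disturb}
Let $\Lambda$ be a channel on $\calM$ with dilation $W$. Let $T$ and $T'$ be optimal tests for $\omega$ and $\Lambda(\omega)$. Then
\[
  \energy[\Lambda(\omega)]-\energy[\omega]\ge\norm{(T'W-WT)\xi}^2\,.
\]
\end{lemma}

\begin{proof}
Put $r=(\Id-T)\xi$, $e=(T'W-WT)\xi$, and $\wt T=W^\dagger T'W$. Then $\wt T$ is a test. Also $\pen(\wt T)\le\pen(T')$, because $\Lambda^\dagger$ commutes with $\Tr_\calR$ and contracts the operator norm. Moving from $T$ toward $\wt T$ cannot lower the objective for $\omega$, and $\pen$ is convex, so
\[
  2\re\langle r,(T-\wt T)\xi\rangle+\pen(\wt T)-\pen(T)\ge0\,.
\]
Now $(\Id-T')W\xi=Wr-e$ and $W^\dagger e=(\wt T-T)\xi$. Therefore
\[
  \energy[\Lambda(\omega)]=\norm r^2+\norm e^2+2\re\langle r,(T-\wt T)\xi\rangle+\pen(T')\ge\norm r^2+\pen(T)+\norm e^2\,.\qedhere
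\]
\end{proof}

\section{A single key}\label{sec:key}

In this section we bound how much a protocol can learn through one key. Fix $S,m\ge1$, $k\ge2$, and an even dimension
\begin{equation}\label{eq:D}
  D\ge256\,k^7m^2S\,,\qquad\text{and put}\qquad\gamma=k^{-1/6},\quad\delta\triangleq k^{-2}\,.
\end{equation}

\subsection{Description of the game}

\begin{definition}[Planting]
Let $F=(f_1,\ldots,f_r)$ be a frame in $\RR^D$ with $r\le D/2$, and let $\tau\in\{+1,-1,0\}^r$. We write $\calD(F,\tau)$ for the uniform distribution on the reflections $R$ with $f_i^\top Rf_j=\tau_i\mathbf 1_{i=j}$ for all $i,j$. We say that $f_i$ is \emph{planted with type $\tau_i$}.
\end{definition}

\noindent The orthogonal maps fixing $F$ act transitively on this nonempty set by conjugation. Indeed, $\tau$ determines the Gram matrix of the vectors $f_i,Rf_i$, and on their orthogonal complement $R$ is a symmetric involution of known dimension and trace. ``Uniform'' refers to the unique invariant distribution. If all the types are equal, the distribution depends only on the span of $F$, and we speak of planting that subspace.

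Fix channels $\Lambda_t^R$ on $\calM$, indexed by rounds $t\in[m]$ and reflections $R$ of $\RR^D$. Fix also Hermitian operators $B_1,\ldots,B_m$ on $\calM$ of norm at most $1$. Given a frame $F$, with a type for each of its vectors in each round, let $\Lambda_t^F$ be the average of $\Lambda_t^R$ over the corresponding planted distribution. Write $\Lambda_{\le t}^F=\Lambda_t^F\circ\cdots\circ\Lambda_1^F$.

The initial state is given by a vector $\phi(z)\in\calM\otimes\calK$ that depends on the key $z$, a uniformly random unit vector in $\RR^D$. Here $\calK$ is a purifying register.

\begin{definition}[Signal]
For $\tau\in\{+1,-1,0\}^m$, plant $z$ with type $\tau_{t'}$ in each round $t'$, and let
\[
  \beta_t(\tau)\triangleq\EE_z\Tr\bigl[B_t\,\Lambda^z_{\le m}\bigl(\Tr_\calK\ketbra{\phi(z)}{\phi(z)}\bigr)\bigr]\,.
\]
The \emph{signal} $\Delta_t(\tau)$ is the value of $\beta_t$ with $\tau_t$ reset to $+1$, minus its value with $\tau_t$ reset to $-1$.
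\end{definition}

\begin{proposition}\label{prop:key}
Write $\phi(z)=\phi_0+Gz+w(z)$ with $G$ linear, and let $\nu=\EE\norm{Gz}^2$, $h^2=\EE\norm{w(z)}^2$, and $\Xi=\EE\norm{\phi(z)}^2$. If $\tau_1,\ldots,\tau_m$ are independent with $\Pr[\tau_t=0]=1/2$, then
\[
  \frac1m\sum_{t=1}^m\EE_\tau|\Delta_t(\tau)|\le\frac{12\,\nu}{\sqrt m}+\calO\bigl(\gamma\nu+\gamma\,\Xi+h\sqrt\nu+h^2\bigr)\,.
\]
\end{proposition}

\subsection{Unused vectors are invisible}

The following lemma rests on the argument behind Nayak's bound for random access codes~\cite{Nay99}.

\begin{lemma}\label{lem:invisible}
Fix a frame $F'$, possibly empty, and an operator $X$ on $\calR\otimes\calM$ with $\dim\calR\le k$. Let $F$ be a uniformly random extension of $F'$ to a frame of a given size at most $2k$. For any fixed types and any $t\le m$,
\[
  \EE_F\norm[\big]{\Lambda^F_{\le t}(X)-\Lambda^{F'}_{\le t}(X)}_1\le\delta\,\norm X_1\,.
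\]
\end{lemma}

\begin{proof}
First consider a single round, a single added vector, and a density matrix $X$. Let $r=\lfloor D/4\rfloor$, and draw independent uniform unit vectors $g_1,\ldots,g_r$ orthogonal to $F'$. Draw $R$ by planting $F'$ with its types, and an orthonormal basis of $\operatorname{span}(g_1,\ldots,g_r)$ with the type of the added vector. By invariance, the law of $R$ given $g_i$ is the one with $(F',g_i)$ planted, and its unconditional law is the one with $F'$ planted.

Let $\mathsf O$ be the register holding $\Lambda_t^R(X)$. Since the $g_i$ are independent,
\[
  \sum_{i=1}^rI(g_i:\mathsf O)\le I(g_1\cdots g_r:\mathsf O)\le\ln(k2^S)\le kS\,.
\]
The terms on the left are equal, so Pinsker's and Jensen's inequalities give
\[
  \EE\norm{\Lambda^F_t(X)-\Lambda^{F'}_t(X)}_1\le\sqrt{2kS/r}\le4\sqrt{kS/D}\,.
\]
For several rounds, use
\[
  \Lambda^F_{\le t}-\Lambda^{F'}_{\le t}=\sum_{t'\le t}\Lambda^F_t\circ\cdots\circ\Lambda^F_{t'+1}\circ(\Lambda^F_{t'}-\Lambda^{F'}_{t'})\circ\Lambda^{F'}_{\le t'-1}\,.
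\]
In each term the input to the difference is independent of the added vector, and the later channels contract the trace norm. This costs a factor of $m$. Adding the vectors one at a time costs a factor of $2k$. Finally, a general $X$ is a combination of four density matrices with coefficients of total modulus at most $2\norm X_1$. The result is $16km\sqrt{kS/D}\,\norm X_1$, which is at most $\delta\norm X_1$ by Eq.~\eqref{eq:D}.
\end{proof}

\subsection{Large signals are rare}

To use the energy, we replace the key by a maximally entangled state. For a $k$-dimensional subspace $V\subset\RR^D$ with orthonormal basis $v_1,\ldots,v_k$, take $\calR$ to be the complexification of $V$, and set
\[
  \xi_V\triangleq\frac1{\sqrt k}\sum_{a=1}^kv_a\otimes Gv_a\,,\qquad
  \omega_{V,t}\triangleq\Lambda^V_{\le t}\bigl(\Tr_\calK\ketbra{\xi_V}{\xi_V}\bigr)\,,
\]
where $V$ is planted with type $\tau_{t'}$ in round $t'$. These objects do not depend on the basis. For uniformly random $V$ we have $\EE\norm{\xi_V}^2=\nu$.

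Let $\overline\Delta_t(\tau)$ be the value of $\EE_V\Tr(B_t\,\omega_{V,m})$ with $\tau_t$ reset to $+1$, minus its value with $\tau_t$ reset to $-1$. Let $\omega'_{V,t}$ be the state $\omega_{V,t}$ with $\tau_t$ reset to $0$, and define
\[
  \ell_t\triangleq\EE_V\bigl[\energy[\omega'_{V,t}]-\energy[\omega_{V,t-1}]\bigr]\,.
\]
This is the energy that a trap in round $t$ would add. It depends only on $\tau_1,\ldots,\tau_{t-1}$. The main technical step bounds the signal by it.

\begin{lemma}\label{lem:perstep}
For every $\tau$ and $t$, we have $|\overline\Delta_t(\tau)|\le8\sqrt{\nu\ell_t}+\calO(\gamma\nu)$.
\end{lemma}

\noindent Its proof is in Section~\ref{sec:perstep}. Assuming it, we carry out the charging argument.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By Lemma~\ref{lem:disturb} the energy never decreases, and by Lemma~\ref{lem:optimal}(a) its mean stays in $[0,\nu]$. So $\sum_t\mathbf 1_{\tau_t=0}\,\ell_t\le\nu$. As $\tau_t$ is independent of $\ell_t$, this gives $\sum_t\EE\ell_t\le2\nu$. Lemma~\ref{lem:perstep} and Cauchy--Schwarz yield
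\[
  \frac1m\sum_t\EE|\overline\Delta_t|\le\frac{8\sqrt2\,\nu}{\sqrt m}+\calO(\gamma\nu)\,.
\]

It remains to compare $\Delta_t$ with $\overline\Delta_t$. Moving $\EE w$ into $\phi_0$ does not increase $h$, so assume $\EE w=0$. Then $\norm{\phi_0}^2\le\Xi$. Let $V$ be a uniformly random $k$-dimensional subspace containing $z$. By Lemma~\ref{lem:invisible}, planting $V$ in place of $z$ changes $\beta_t$ by at most $\delta\Xi$. Given $V$, the key is uniform on the unit sphere of $V$, and
\[
  \EE_{z\in V}\ketbra{\phi(z)}{\phi(z)}=\Tr_\calR\ketbra{\xi_V}{\xi_V}+\ketbra{\phi_0}{\phi_0}+\bigl(\ketbra{w_V}{\phi_0}+\ketbra{\phi_0}{w_V}\bigr)+\Gamma_V\,,
\]
where $w_V=\EE_{z\in V}w(z)$ and $\EE\norm{\Gamma_V}_1\le2h\sqrt\nu+h^2$.

The first term contributes exactly $\overline\Delta_t$ to the signal. The second does not depend on $V$, so it contributes at most $2\delta\Xi$ by Lemma~\ref{lem:invisible} with $F'$ empty. For the third, generate $V$ as the span of independent uniform unit vectors $g_1,\ldots,g_k$. Then $w_V=\EE[\frac1k\sum_iw(g_i)\mid V]$, so $\EE\norm{w_V}^2\le h^2/k$. The third term thus has expected trace norm at most $2h\sqrt{\Xi/k}\le h^2+\Xi/k$. Altogether $|\Delta_t-\overline\Delta_t|=\calO(\gamma\,\Xi+h\sqrt\nu+h^2)$.
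\end{proof}

\subsection{Per-step damage: Proof of Lemma~\ref{lem:perstep}}\label{sec:perstep}

We use one reflection that is a trap for two subspaces $V$ and $U$ and has types $+1$ and $-1$ on two others. Draw a uniform frame $(v_1,\ldots,v_k,u_1,\ldots,u_k)$ and independent uniform signs $s_1,\ldots,s_k$. Let
\[
  V=\operatorname{span}(v_c)\,,\qquad U=\operatorname{span}(u_c)\,,\qquad Y=\sum_cs_cu_cv_c^\top\,,\qquad f_c^\pm=(v_c\pm u_c)/\sqrt2\,,
\]
and let $F$ be the frame of all the $f_c^\pm$. In round $t$, plant $f_c^\pm$ with type $\pm s_c$, so that $R$ agrees with $Y$ on $V$. In every other round $t'$, plant all of $V\oplus U$ with type $\tau_{t'}$.

Let $P$ be a dilation of $\Lambda^F_{\le t-1}$, and let $B$ be the image of $B_t$ under the adjoint of the rounds after $t$. Both depend only on $V\oplus U$, and $\norm B\le1$. Let $W$ be a dilation of $\Lambda^F_t$, which depends only on $(V,U,Y)$. Put $\eta_V=P\xi_V$, and let $T_V$ and $T'_V$ be optimal tests for $\omega_{V,t-1}$ and $\omega'_{V,t}$. These tests depend only on $V$. By Lemma~\ref{lem:invisible},
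\begin{equation}\label{eq:marginal}
  \EE\norm[\big]{(\text{marginal of }\eta_V\text{ on }\calR\otimes\calM)-\omega_{V,t-1}}_1\le\delta\nu\,.
\end{equation}
We define $\eta_U,T_U,T'_U$ in the same way. Every estimate for $V$ holds for $U$ by symmetry.

\paragraph{The signal is a matrix element between $V$ and $U$.}
Each subspace $V_\pm=\{v\pm Yv:v\in V\}$ is uniformly random and has type $\pm1$ in round $t$. So $\overline\Delta_t$ can be computed with $V_+$ and $V_-$ as the two inputs. By Lemma~\ref{lem:invisible}, planting all of $F$ in both cases changes it by at most $2\delta\nu$. On $\calM\otimes\calK$, the two inputs differ by $\frac1k\sum_c(\ketbra{Gv_c}{GYv_c}+\ketbra{GYv_c}{Gv_c})$. Hence
\begin{equation}\label{eq:element}
  \overline\Delta_t=2\re\EE\bigl\langle\eta_U,(Y\otimes W^\dagger BW)\,\eta_V\bigr\rangle+\calO(\delta\nu)\,,
\end{equation}
where $Y$ maps one reference register to the other.

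\paragraph{Only the tested part carries signal.}
Let $X=\EE[Y\otimes W^\dagger BW\mid V,U]$, so that $\norm X\le1$. Given $V$ and $U$, fix a basis of each. In these bases $Y$ is a Haar orthogonal matrix, so the random variables $\sqrt k\,Y_{ab}$ are orthonormal. The blocks $X_{ab}$ are Hermitian, and Bessel's inequality gives $\sum_{a,b}\norm{X_{ab}y}^2\le\norm y^2/k$ for all $y\in\calM$. Thus both $X$ and $X^\dagger$ satisfy the hypothesis of Lemma~\ref{lem:optimal}(b). Together with Eq.~\eqref{eq:marginal},
\[
  \EE\norm{X(\Id-T_V)\eta_V}^2\le(4\gamma^2+\delta)\nu\,,\qquad
  \EE\norm{X^\dagger(\Id-T_U)\eta_U}^2\le(4\gamma^2+\delta)\nu\,.
\]
We have
\[
  \langle\eta_U,X\eta_V\rangle-\langle T_U\eta_U,XT_V\eta_V\rangle=\langle\eta_U,X(\Id-T_V)\eta_V\rangle+\langle X^\dagger(\Id-T_U)\eta_U,T_V\eta_V\rangle\,.
\]
The vectors and tests here are determined by $V$ and $U$. So Cauchy--Schwarz gives
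\begin{equation}\label{eq:tested}
  \EE\bigl\langle\eta_U,(Y\otimes W^\dagger BW)\eta_V\bigr\rangle=\EE\bigl\langle WT_U\eta_U,(Y\otimes B)WT_V\eta_V\bigr\rangle+\calO(\gamma\nu)\,.
\end{equation}

\paragraph{Moving the tests past the round costs energy.}
The operator $(T'_VW-WT_V)^\dagger(T'_VW-WT_V)$ has norm at most $16$ and is an affine function of the channel $\Lambda_t^F$. Given only $V$, the reflection in round $t$ is distributed as if $V$ alone were planted, with type $0$. Hence Eq.~\eqref{eq:marginal}, followed by averaging over $(U,Y)$ and Lemma~\ref{lem:disturb}, gives
\[
  \EE\norm{(T'_VW-WT_V)\eta_V}^2\le\ell_t+16\,\delta\nu\,.
\]
The same holds for $U$. Tests have norm at most $2$, so
\begin{equation}\label{eq:moved}
  \Bigl|\EE\bigl\langle WT_U\eta_U,(Y\otimes B)WT_V\eta_V\bigr\rangle-\EE\bigl\langle T'_UW\eta_U,(Y\otimes B)T'_VW\eta_V\bigr\rangle\Bigr|\le4\sqrt{\nu\ell_t}+\calO(\gamma\nu)\,.
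\end{equation}

\paragraph{After the round the signs cancel.}
The second inner product in Eq.~\eqref{eq:moved} equals $\Tr[T_U'^\dagger(Y\otimes B)T'_VZ]$, where
\[
  Z=\frac1k\sum_{a,b}v_au_b^\top\otimes Z_{ab}\,,\qquad Z_{ab}=\Lambda^F_{\le t}\bigl(\Tr_\calK\ketbra{Gv_a}{Gu_b}\bigr)\,.
\]
As $Z$ is a partial trace of $\ketbra{W\eta_V}{W\eta_U}$, we have $\EE\norm Z_1\le\nu$. Define $Z^\circ_{ab}$ like $Z_{ab}$ but with only $f_a^\pm$ and $f_b^\pm$ planted, and assemble $Z^\circ$ from these blocks. Condition on the signs and on $f_a^\pm,f_b^\pm$. Lemma~\ref{lem:invisible} then gives $\EE\norm{Z_{ab}-Z_{ab}^\circ}_1\le\delta\nu$. Therefore $\EE\norm{Z-Z^\circ}_1\le k\delta\nu=\nu/k$.

In the bases $(v_c)$ and $(u_c)$,
\[
  \Tr\bigl[T_U'^\dagger(Y\otimes B)T'_VZ^\circ\bigr]=\frac1k\sum_{a,b,c}s_c\Tr\bigl[((T'_U)_{cb})^\dagger\,B\,(T'_V)_{ca}\,Z^\circ_{ab}\bigr]\,.
\]
Fix the frame and average over the signs. The tests and $B$ do not depend on the signs, and $Z_{ab}^\circ$ depends only on $s_a$ and $s_b$. So every term with $c\notin\{a,b\}$ has mean zero. Write
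\[
  \mathbf 1_{c\in\{a,b\}}=\mathbf 1_{c=a}+\mathbf 1_{c=b}-\mathbf 1_{c=a=b}\,.
\]
The three resulting sums are the original trace with $T'_V$, with $T'_U$, or with both replaced by their block-diagonal parts. Those parts have norm at most $\gamma$ by Lemma~\ref{lem:optimal}(a). The three sums therefore total at most $5\gamma\norm{Z^\circ}_1$ in modulus, and
\begin{equation}\label{eq:cancel}
  \EE\bigl\langle T'_UW\eta_U,(Y\otimes B)T'_VW\eta_V\bigr\rangle=\calO(\gamma\nu)\,.
\end{equation}
Combining Eqs.~\eqref{eq:element}--\eqref{eq:cancel} proves the lemma.\qed

\section{Square-root-in-\texorpdfstring{$m$}{m} lower bounds}\label{sec:main}

In this section we prove Theorems~\ref{thm:copies} and~\ref{thm:encoding}. Both follow from one bound on the total influence of the initial state.

\subsection{Description of the hard instance}

Let $C_0$ be a large absolute integer, and set
\[
  J=\lceil m/\eps\rceil\,,\qquad N=C_0J^5\,,\qquad k=(C_0N)^6\,,\qquad D=256\,k^7m^2S\,.
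\]
Then $\gamma=1/(C_0N)$. Since $m/\eps\ge100$, we have $ND\le(m/\eps)^CS$ for an absolute constant $C$. By restricting to a subspace, we may assume $d=ND$.

\begin{definition}[Hard instance]\label{def:hard}
Make the following random choices, independently except as stated.
\begin{enumerate}
\item Draw a Haar orthogonal $d\times d$ matrix $O$ and uniform unit vectors $z_1,\ldots,z_N\in\RR^D$. Set $x=N^{-1/2}O(z_1\oplus\cdots\oplus z_N)$.
\item For each $t\in[m]$, draw $\lambda_t$ uniformly from $[-\frac12,\frac12]$. For each $j\in[N]$, let $\tau_{t,j}$ be $0$ with probability $\frac12$ and $\pm1$ with probability $\frac14\pm\frac{\lambda_t}2$.
\item Draw $R_{t,j}\sim\calD(z_j,\tau_{t,j})$. Set $R_t=O(R_{t,1}\oplus\cdots\oplus R_{t,N})O^\top$ and $A^{(t)}=(\Id+R_t)/2$.
\end{enumerate}
\end{definition}

\noindent Each $A^{(t)}$ is a projector of rank $d/2$. The vector $x$ is uniform on the sphere and is independent of the $\lambda_t$ and the types. Since $x^\top R_tx=\frac1N\sum_j\tau_{t,j}$, Chebyshev's inequality gives
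\begin{equation}\label{eq:cheb}
  \Pr\bigl[\,|x^\top R_tx-\lambda_t|\ge\eps/2\,\bigr]\le\frac4{N\eps^2}\le0.005\,.
\end{equation}

\subsection{Accurate answers need large influence}

\begin{definition}[Total influence]
For a smooth map $\phi$ from the unit sphere of $\RR^d$ to $\calM\otimes\calK$, let
\[
  \Inf[\phi]\triangleq\EE\norm{\partial_y\phi(x)}^2\,,
\]
where $(x,y)$ is a uniformly random orthonormal pair.
\end{definition}

\begin{proposition}\label{prop:influence}
Run a one-pass protocol with memory $S$ on the observables of Definition~\ref{def:hard}. Suppose that its normalized initial state depends only on $x$ and has a smooth purification $\phi(x)$. Suppose also that its outputs $a_t$ satisfy
\[
  \frac1m\sum_t\Pr\bigl[\,|a_t-\lambda_t|<5\eps\,\bigr]\ge0.65\,.
\]
Then $\Inf[\phi]\ge\sqrt m/(120\,\eps)$.
\end{proposition}

\begin{proof}
Write $I=\Inf[\phi]$ and $\zeta=5\eps$. We may assume $I\le J$.

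\emph{Truncation.} Expand $\phi=\sum_r\phi^{(r)}$ in spherical harmonics of degree $r$. Then
\[
  I=\sum_r\frac{r(r+d-2)}{d-1}\,\EE\norm{\phi^{(r)}}^2\ge\sum_rr\,\EE\norm{\phi^{(r)}}^2\,.
\]
Let $L=10^4J$ and $\wt\phi=\sum_{r\le L}\phi^{(r)}$. We have $\EE\norm{\phi-\wt\phi}^2\le10^{-4}$, $\EE\norm{\wt\phi}^2\le1$, and $\Inf[\wt\phi]\le I$. From now on we start the protocol in the unnormalized state $\wt\phi(x)$. Probabilities then refer to a measure of total mass at most $1$, and each changes by at most $0.02$.

\emph{Fingerprinting.} Let $\chi$ clip a real number to $[-1,1]$, and define
\[
  g_t(\lambda,c)=\EE\bigl[\chi((a_t-c)/\zeta)\mid\lambda_t=\lambda\bigr]\,.
\]
The parameter $\lambda$ enters only through the law of the types in round $t$. So $g_t$ is a polynomial in $\lambda$ whose coefficients are Lipschitz in $c$, and $|g_t|\le1$. For almost every $c$,
\[
  \partial_cg_t=-\frac1\zeta\Pr\bigl[\,|a_t-c|<\zeta\mid\lambda_t=\lambda\,\bigr]\,,
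  \qquad
  \partial_\lambda g_t=\frac12\sum_{j=1}^N\bigl(g_{t,j}^+-g_{t,j}^-\bigr)\,,
\]
where $g_{t,j}^\pm$ is $g_t$ with $\tau_{t,j}$ set to $\pm1$. Let $\Delta_{t,j}=\EE\,(g^+_{t,j}-g^-_{t,j})(\lambda_t,\lambda_t)$. Integrating the derivative of $g_t(\lambda,\lambda)$ over $[-\frac12,\frac12]$ gives
\begin{equation}\label{eq:finger}
  \Pr\bigl[\,|a_t-\lambda_t|<\zeta\,\bigr]\le2\zeta+\frac\zeta2\sum_{j=1}^N\Delta_{t,j}\,.
\end{equation}

\emph{Reduction to one key.} Fix $j$. Condition on $O$, on all the $\lambda_t$, and on the keys, types, and reflections of the other blocks. What remains is the game of Section~\ref{sec:key} with key $z_j$. The channel in round $t$ is a function of $R_{t,j}$, and $B_t$ is the observable whose expectation is that of $\chi((a_t-\lambda_t)/\zeta)$. The number $\Delta_{t,j}$ is the signal of this game, averaged over its types and over the conditioning.

Write $x=\cos(\alpha)\,x'+\sin(\alpha)\,y$, where $\sin\alpha=N^{-1/2}$ and $y=O(0\oplus\cdots\oplus z_j\oplus\cdots\oplus0)$. The unit vector $x'$ is fixed by the conditioning, and $\alpha^2\le2/N$. Consider
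\[
  f(\theta)=\wt\phi\bigl(\cos(\theta)\,x'+\sin(\theta)\,y\bigr)\,,
\]
a trigonometric polynomial of degree at most $L$. We apply Proposition~\ref{prop:key} with $\phi_0=f(0)$, with $Gz_j=\alpha f'(0)$, which is linear in $z_j$, and with $w(z_j)=f(\alpha)-f(0)-\alpha f'(0)$.

Without the conditioning, $(x',y)$ is a uniform orthonormal pair, so the law of $f$ is invariant under shifts of $\theta$. Parseval's identity then gives $\EE\norm{f''(\theta)}^2\le L^4$ for each $\theta$. By Taylor's formula, on average over the conditioning,
\[
  \EE\nu\le\alpha^2I\le\frac{2I}N\,,\qquad\EE h^2\le\frac{\alpha^4L^4}4\le\frac{L^4}{N^2}\,,\qquad\EE\Xi\le1\,.
\]
Summing Proposition~\ref{prop:key} over $j$ and using Cauchy--Schwarz,
\[
  \frac1m\sum_{t,j}\Delta_{t,j}\le\frac{24\,I}{\sqrt m}+\calO\Bigl(\gamma J+\gamma N+L^2\sqrt{\frac JN}+\frac{L^4}N\Bigr)\le\frac{24\,I}{\sqrt m}+1
\]
when $C_0$ is large enough. Averaging Eq.~\eqref{eq:finger} over $t$ now gives
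\[
  0.63\le\frac{5\zeta}2+\frac{12\,\zeta I}{\sqrt m}\le\frac18+\frac{60\,\eps I}{\sqrt m}\,,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Take the unknown state to be $x$. The initial memory is purified by a fixed isometry applied to $x^{\otimes n}$. For an orthonormal pair $(x,y)$, the derivative $\partial_yx^{\otimes n}$ is a sum of $n$ orthonormal vectors, so the total influence is $n$. Put $a_t=2\widehat\mu^{(t)}-1$. By accuracy and Eq.~\eqref{eq:cheb}, $|a_t-\lambda_t|<5\eps$ with probability at least $2/3-0.005$. Now apply Proposition~\ref{prop:influence}.
\end{proof}

\noindent An arbitrary encoding need not be smooth, so we smooth it by perturbing the state. The following lemma is proved in Section~\ref{sec:smooth}.

\begin{lemma}\label{lem:smooth}
Let $d\ge4$, and let $\sigma$ map unit vectors of $\RR^d$ to $q$-qubit density matrices. For $x\in\RR^d$ and a standard Gaussian $g\in\RR^d$, let $\psi$ be the unit vector in the direction of $x+g/\sqrt d$. Then $\overline\sigma(x)\triangleq\EE_g\sigma(\psi)$ has a smooth purification with total influence at most $q$.
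\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}]
Draw the hard instance and an independent Gaussian $g$, and take the unknown state to be the vector $\psi$ of Lemma~\ref{lem:smooth}. Then
\[
  \psi^\top R_t\psi=\frac{x^\top R_tx+2x^\top R_tg/\sqrt d+g^\top R_tg/d}{\norm{x+g/\sqrt d}^2}\,.
\]
Since $\Tr R_t=0$, the last two terms of the numerator have mean $0$ and variance $\calO(1/d)$. The denominator has mean $2$ and variance $\calO(1/d)$. As $d\ge C_0/\eps^2$, we get $|2\psi^\top R_t\psi-x^\top R_tx|<\eps/2$ with probability at least $0.995$. Put $a_t=2(2\widehat\mu^{(t)}-1)$. By accuracy and Eq.~\eqref{eq:cheb}, $|a_t-\lambda_t|<5\eps$ with probability at least $2/3-0.01$.

Neither the observables nor this last event involves $g$. So we may average over $g$ first and run the protocol on $\overline\sigma(x)$. Proposition~\ref{prop:influence} and Lemma~\ref{lem:smooth} complete the proof.
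\end{proof}

\noindent The hard distributions do not depend on the protocol. By averaging, both theorems also hold for protocols with unlimited public randomness.

\subsection{Influence of a smoothed encoding: Proof of Lemma~\ref{lem:smooth}}\label{sec:smooth}

The map $\overline\sigma$ is a Gaussian convolution. It is therefore smooth on $\RR^d$, and the support of $\overline\sigma(x)$ does not depend on $x$. We restrict to this support and take the canonical purification $\phi(x)=\overline\sigma(x)^{1/2}$, viewed as a vector with the Hilbert--Schmidt norm. It is smooth.

Fix $x$, and let $H_i=\EE[g_i\,\sigma(\psi)]$, so that $\partial_i\overline\sigma=\sqrt d\,H_i$. Let $K_i$ be the Hermitian solution of $\overline\sigma K_i+K_i\overline\sigma=2H_i$. In an eigenbasis of $\overline\sigma$ with eigenvalues $p_a$,
\[
  \kappa_i\triangleq\Tr(K_iH_i)=\Tr(\overline\sigma K_i^2)=\sum_{a,b}\frac{2|(H_i)_{ab}|^2}{p_a+p_b}\,,
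  \qquad
  \norm{\partial_i\phi}^2=d\sum_{a,b}\frac{|(H_i)_{ab}|^2}{(\sqrt{p_a}+\sqrt{p_b})^2}\le\frac{d\,\kappa_i}2\,.
\]
Let $\mathsf Q$ be the register holding $\sigma(\psi)$. Measuring $K_i$ on $\mathsf Q$ estimates $g_i$ with mean squared error $1-2\kappa_i+\kappa_i=1-\kappa_i$. The Gaussian maximizes entropy for a given variance, so by data processing
\[
  I(g_i:\mathsf Q)\ge-\tfrac12\ln(1-\kappa_i)\ge\kappa_i/2\,.
\]
The $g_i$ are independent, so $\sum_iI(g_i:\mathsf Q)\le I(g:\mathsf Q)\le q\ln2$. Hence $\sum_i\norm{\partial_i\phi}^2\le dq\ln2$ at every $x$. Averaging over the $d-1$ tangent directions gives $\Inf[\phi]\le\frac d{d-1}\,q\ln2\le q$.\qed

\begin{thebibliography}{NSSSU18}
\small
\bibitem[Aar20]{Aar20} S.~Aaronson. Shadow tomography of quantum states. \emph{SIAM J. Comput.} 49(5), 2020.
\bibitem[AKH+23]{AKH23} A.~Abbas, R.~King, H.-Y.~Huang, W.~Huggins, R.~Movassagh, D.~Gilboa, and J.~McClean. On quantum backpropagation, information reuse, and cheating measurement collapse. NeurIPS 2023.
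\bibitem[BRST06]{BRST06} S.~Bartlett, T.~Rudolph, R.~Spekkens, and P.~Turner. Degradation of a quantum reference frame. \emph{New J. Phys.} 8:58, 2006.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CCHL21]{CCHL21} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
\bibitem[COPW26]{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem[DSWZ23]{DSWZ23} I.~Dinur, U.~Stemmer, D.~Woodruff, and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.
\bibitem[GJM24]{GJM24} D.~Gilboa, S.~Jain, and J.~McClean. Consumable data via quantum communication. arXiv:2409.08495.
\bibitem[GLL+26]{GLL26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
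\bibitem[GPS+26]{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781.
\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem[JHL26]{JHL26} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem[KMNS21]{KMNS21} H.~Kaplan, Y.~Mansour, K.~Nissim, and U.~Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. CRYPTO 2021.
\bibitem[Li26]{Li26} D.~Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.
\bibitem[LS00]{LS00} S.~Lloyd and J.-J.~Slotine. Quantum feedback with weak measurements. \emph{Phys. Rev. A} 62:012307, 2000.
\bibitem[Nay99]{Nay99} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.
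\bibitem[NSS+18]{NSSSU18} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of post-selection generalization. NeurIPS 2018.
\bibitem[Oza03]{Oza03} M.~Ozawa. Universally valid reformulation of the Heisenberg uncertainty principle on noise and disturbance in measurement. \emph{Phys. Rev. A} 67:042105, 2003.
\bibitem[Raz99]{Raz99} R.~Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.
\bibitem[Sin25]{Sin25} P.~Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem[Vor26]{Vor26} N.~Voronova. Four ways to stream: exponential separations from random order and quantum memory. arXiv:2610.06727.
\bibitem[Wie83]{Wie83} S.~Wiesner. Conjugate coding. \emph{SIGACT News} 15(1), 1983.
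\end{thebibliography}

\appendix

\section{Monitoring an unknown quantum process}\label{app:monitor}

This appendix treats a setting in which the observables are forgotten automatically, however large the memory. Following a process by weak collective measurements on many copies goes back to Lloyd and Slotine~\cite{LS00}. Abbas et al.~\cite{AKH23} use Shadow Tomography to reuse copies along a \emph{known} circuit. Here the circuit is unknown.

\begin{definition}[Monitoring]
Let $d$ be a power of two, and let $\Pi$ project onto the first qubit being $0$. An unknown pure state $\psi_0$ evolves as $\psi_t=U_t\psi_{t-1}$ under unknown unitaries $U_1,\ldots,U_m$. An observer with unlimited memory receives $n$ copies of $\psi_0$. During step $t$, and only then, it may make $Q$ black-box calls to $U_t$, its inverse, or their controlled versions. After step $m$ it must output estimates of all the values $\langle\psi_t|\Pi|\psi_t\rangle$, each within $\pm\eps$ with probability at least $2/3$.
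\end{definition}

\noindent For a classical process, $\calO(\log(m)/\eps^2)$ parallel runs suffice by Hoeffding's inequality.

\begin{corollary}
Monitoring is possible with $n=Q=\calO(\sqrt m/\eps^2)$. Conversely, there is an absolute constant $C'$ such that if $m\ge2$, $\eps\le1/100$, and $d/\log d\ge Q\,(m/\eps)^{C'}$ with $Q\ge1$, then every observer needs $n=\Omega(\sqrt m/\eps)$.
\end{corollary}

\begin{proof}
The upper bound is due to~\cite{COPW26}. Their second protocol answers $m$ observables to within $\eps$, with probability $9/10$, from $\calO(\sqrt m/\eps^2)$ copies. It does so by making one noisy measurement of the average of each observable over the copies. In step $t$, apply $U_t$ to every copy and make this measurement for $\Pi$. In the Heisenberg picture, this is their protocol for $A^{(t)}=(U_t\cdots U_1)^\dagger\,\Pi\,(U_t\cdots U_1)$.

For the lower bound, assume $n\le m/\eps$. The proof of Theorem~\ref{thm:copies} needs only projectors of rank $d/2$, since the hard observables can be padded by a fixed projector. Given a stream of $\lfloor m/2\rfloor$ such projectors, write $A^{(t)}=\Theta_t^\dagger\Pi\Theta_t$ with $\Theta_t$ unitary. In round $t$, simulate two steps of the observer with $U_{2t-1}=\Theta_t$ and $U_{2t}=\Theta_t^\dagger$. If $m$ is odd, let the last unitary be the identity. The value at step $2t-1$ is $\langle\psi_0|A^{(t)}|\psi_0\rangle$.

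It remains to bound the memory of this simulation. Purify the observer and defer its measurements. Over all inputs, its initial states span a space of dimension at most $d^n$. A fixed isometry does not change the dimension of this span. A call applies some matrix to a fixed register of dimension $\calO(d)$, so it multiplies the dimension by at most $\calO(d^2)$. Between rounds, the state therefore lies in a subspace that does not depend on the input and that fits in
\[
  S=\calO\bigl((n+mQ)\log d\bigr)
\]
qubits. For large enough $C'$ we have $S\le d/(m/\eps)^C$, and Theorem~\ref{thm:copies} applies.
\end{proof}

\end{document}
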